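# Identifying Linear Dynamic Systems under Time-Reversible Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double Machine Learning for time series assumes that the confounders are observed. We show that time reversibility, recently used to organize cross-fitting, can replace that assumption in stable linear systems with feedback and possibly infinitely many, geometrically decaying lags. The disturbance absorbs all omitted variables. It must be stationary, reversible and weakly dependent, with finite variance and a nonsingular spectrum, and is otherwise unrestricted. We characterize the identified set. The reduced-form lag coefficients are locally identified if and only if the disturbance has no independent Gaussian component. They are point identified if, in addition, its independent components are all contemporaneous linear combinations. This covers i.i.d. shocks that are non-Gaussian in every direction, added to independent reversible Gaussian confounding. Non-Gaussianity alone does not guarantee uniqueness. Under the point-identification conditions and a known bound on the lag order, a minimum-distance estimator is root-$T$ asymptotically normal without controls, instruments or nuisance estimates. In a bivariate policy model, one conventional restriction on the impact effect then yields the impulse responses.

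## 1. Introduction

Ciganovic, D'Amario and Tancioni (2026) adapt Double Machine Learning (DML; Chernozhukov et al., 2018) to macroeconomic data. They use time reversibility to justify training nuisance functions on blocks read backwards. Their causal conclusions rest on a separate assumption, that the controls absorb all confounding, and they name omitted shocks as a threat the method cannot remove. This paper asks whether reversibility can remove it.

Consider their partially linear regression (PLR) model, with the lags of $Y_t=(d_t,y_t)'$ written out:

$$y_t=\theta_0d_t+\sum_{j\ge1}\alpha_j'Y_{t-j}+g_0(X_t)+\epsilon_t,\tag{1.1}$$

$$d_t=\sum_{j\ge1}\pi_j'Y_{t-j}+m_0(X_t)+\xi_t.\tag{1.2}$$

Here $y_t$ is the outcome and $d_t$ the policy variable. The confounders $X_t$ are persistent, of any dimension, and now **unobserved**. The reduced form is a special case of

$$A(L)Y_t=u_t,\qquad A(z)=I-\sum_{j\ge1}\Phi_jz^j,\qquad Y_t\in\mathbb R^n,\tag{1.3}$$

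where $u_t$ is serially dependent and hence correlated with the lagged regressors.

If $u$ is only known to be stationary, the data say nothing about $A$: any other stable $\tilde A$ fits, with disturbance $\tilde A(L)Y$. This is the difficulty stressed by Hatanaka (1975) and Sims (1980). When lag lengths and serial correlation are both unknown, lagged endogenous variables lose their identifying power.

We assume that the law of $u$, but not that of $Y$, is unchanged when time runs backwards. Any arrow of time in the data must then come from $A$. The question is whether this arrow determines $A$.

The analysis has three parts. First, for weakly dependent, finite-variance disturbances with nonsingular spectrum, we find every way in which identification can fail. There are two. An independent Gaussian component can be filtered without changing its spectrum, which creates a continuum of alternatives. Independent components can also be delayed relative to each other, which can create distant alternatives. Without a Gaussian component, $A$ is unique within a radius that does not depend on the law of $u$, and primitive conditions make it globally unique. Second, we show that with a known lag bound and enough uncorrelated sources, second moments generically identify $A$ up to a scalar filter, even in the Gaussian case. Third, for finite-order systems that are point identified and have no Gaussian component, we obtain root-$T$ inference by making the residuals as reversible as possible.

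The closest mathematical antecedents are the theorems on reversibility of linear processes by Weiss (1975), Hallin, Lefèvre and Puri (1988), Cheng (1999) and Chan, Ho and Tong (2006). They concern filters of independent inputs. Independent shocks also underlie non-Gaussian identification in Lanne, Meitz and Saikkonen (2017) and Gouriéroux, Monfort and Renne (2020). Our input need not be independent over time or across coordinates, or be a linear process. The closest causal result is that of Geiger et al. (2015), who identify the observed block of a VAR(1) with independent non-Gaussian noise, generic coefficients, and no more hidden than observed series. They do not need reversibility. We need no model for the hidden series and no bound on their number.

The idea that instantaneous mixing cannot create time asymmetry is used to detect interactions in neuroscience (Nolte et al., 2004; Haufe et al., 2013; Winkler et al., 2016). Flanders et al. (2011) use future exposures to detect confounding, and Bhandari (2026) studies measures of time asymmetry. Our aim is to recover the whole lag structure. The main proof borrows a mechanism from statistical mechanics, where dispersive linear dynamics carry a mixing random field to a Gaussian one (Dudnikova, Komech and Spohn, 2003).

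Section 2 characterizes the identified set. Section 3 treats second moments, Section 4 inference, and Section 5 policy effects. Section 6 concludes. All proofs are in Appendix A.

## 2. Identification with Time Reversal

### 2.1. The mechanics of reversing a filtered series

Let $\mathbb F$ be the set of filters $F(z)=\sum_{j\in\mathbb Z}F_jz^j$ whose real $n\times n$ coefficients decay geometrically in $|j|$. Such a filter is holomorphic near the unit circle $\mathbb T$. Write

$$(Fu)_t=\sum_jF_ju_{t-j},\qquad F^\sharp(z)=F(1/z),\qquad \|F\|_\infty=\sup_{z\in\mathbb T}|F(z)|,$$

where $|\cdot|$ is the Euclidean or operator norm. The stable causal filters form the group

$$\mathbb F_+=\{F\in\mathbb F:\ F_j=0\text{ for }j<0,\ F_0=I,\ \det F(z)\ne0\text{ for }|z|\le1\}.$$

Let $(Ru)_t=u_{-t}$. A stationary process is *reversible* if $Ru\overset d=u$. Reversal exchanges leads and lags:

$$R(Fu)=F^\sharp(Ru).\tag{2.1}$$

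Any rival to $A\in\mathbb F_+$ can be written as $CA$ with $C\in\mathbb F_+$, and its disturbance is $Cu$. If $u$ and $Cu$ are both reversible, (2.1) gives $Cu\overset d=C^\sharp u$. The law of $u$ is then preserved by

$$M_C=(C^\sharp)^{-1}C.$$

This filter belongs to

$$\mathbb M=\{M\in\mathbb F:\ MM^\sharp=I,\ M(1)=I\}.$$

Identification therefore depends on which members of $\mathbb M$ can preserve the law of a dependent process.

### 2.2. Assumptions for identification

Constants do not affect reversibility, so all series are centered.

**Assumption 2.1 (Stable linear propagation).** $Y$ is stationary and satisfies (1.3) with $A\in\mathbb F_+$.

Feedback may run in all directions, and the lag order may be infinite.

**Assumption 2.2 (Reversible disturbances).** $Ru\overset d=u$.

Reversible processes include i.i.d. vectors, stationary scalar Gaussian processes with any spectrum, and stationary two-state Markov chains. The property survives stacking independent processes and applying any measurable function date by date. Thus Assumption 2.2 holds in (1.1)–(1.2), for all $m_0$ and $g_0$, whenever $X_t$ is a function of the current values of independent reversible factors and the shocks are i.i.d. and independent of those factors.

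**Remark 2.1 (On the scope of reversibility).** The assumption is substantive. A vector Gaussian process is reversible only when its autocovariance matrices are symmetric. The assumption generally fails if an omitted variable responds to past $Y$, or reaches different equations with different delays.

**Assumption 2.3 (Weak dependence and nondegeneracy).**

(i) $u_t=\Upsilon((\zeta_{t+j})_{j\in\mathbb Z})$ for a measurable $\Upsilon$ and i.i.d. elements $\zeta_t$, with $E|u_t|^2<\infty$. Let $\delta_j$ be the $L_2$ norm of the change in $u_0$ when $\zeta_j$ is replaced by an independent copy. Then $\Delta:=\sum_j\delta_j<\infty$.

(ii) The spectral density $S(z)$ of $u$ is positive definite at every $z\in\mathbb T$.

Part (i) is the short-memory condition of Wu (2005). It covers, for example, Lipschitz functions of Gaussian linear processes with summable coefficients, and it makes $S$ continuous. We use the convention that $Fu$ has spectral density $FSF^*$.

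Filters in $\mathbb F_+$ preserve Assumption 2.3. Hence the sharp identified set is

$$\mathcal I=\{\tilde A\in\mathbb F_+:\ \tilde AY\text{ is reversible}\}.$$

We call $A$ *locally identified* if it is an isolated point of $\mathcal I$ in $\|\cdot\|_\infty$.

### 2.3. The identified set

A *projection* is a filter $P\in\mathbb F$ with $P^2=P=P^\sharp$. A nonzero projection defines a *component* $Pu$ if the processes $Pu$ and $(I-P)u$ are independent. The component is *Gaussian* if $Pu$ is a Gaussian process, and *static* if $P$ is a constant matrix. The process $u$ itself is always a static component.

A *resolution* is a finite family of projections, possibly including zero, that sum to $I$ and have pairwise products equal to zero.

**Lemma 2.1 (Reduction to invariance).** *Let Assumptions 2.1–2.3 hold.*

*(i) For $C\in\mathbb F_+$, we have $CA\in\mathcal I$ if and only if $M_Cu\overset d=u$. The map $C\mapsto M_C$ is injective.*

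*(ii) If $H\in\mathbb F$ and $H^\sharp=-H$, then for all small real $\tau$ we have $e^{\tau H}=M_{C_\tau}$ for some $C_\tau\in\mathbb F_+$, and $\|C_\tau-I\|_\infty\to0$ as $\tau\to0$.*

**Lemma 2.2 (Delay or dispersion).** *Let Assumption 2.3 hold, and let $M\in\mathbb M$ satisfy $MSM^*=S$. There are a finite set $\mathcal D\subset\mathbb Z$ and a resolution $P_G,(P_s)_{s\in\mathcal D}$ commuting with $M$ such that $MP_s=z^sP_s$ and*

$$\sup_{N\ge1}\sum_j|(M^NP_G)_j|^2<\infty,\qquad \lim_{N\to\infty}\max_j|(M^NP_G)_j|=0.\tag{2.2}$$

Repeated application of $M$ thus moves some parts of a series apart at constant speeds and spreads the remainder thinly over many dates. Under weak dependence, the former become independent and the latter becomes Gaussian. If $M$ preserves the law of $u$, these limiting properties must have held from the start.

**Theorem 2.1 (Filters that preserve a dependent process).** *Let Assumption 2.3 hold and let $M\in\mathbb M$. Then $Mu\overset d=u$ if and only if there are a finite set $\mathcal D\subset\mathbb Z$ and a resolution $P_G,(P_s)_{s\in\mathcal D}$ commuting with $M$ such that:*

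*(a) the processes $P_Gu$ and $P_su$, $s\in\mathcal D$, are mutually independent;*

*(b) $P_Gu$ is Gaussian, and $MP_Gu$ has the same spectral density as $P_Gu$;*

*(c) $MP_s=z^sP_s$ for every $s\in\mathcal D$.*

**Theorem 2.2 (Identification under reversible confounding).** *Under Assumptions 2.1–2.3, $\mathcal I$ consists exactly of the filters $CA$, $C\in\mathbb F_+$, for which $M_C$ has the form in Theorem 2.1. In particular:*

*(i) If $u$ has a Gaussian component, every neighborhood of $A$ contains a continuum of points of $\mathcal I$.*

*(ii) If $u$ has no Gaussian component, $A$ is locally identified, and every other $\tilde A\in\mathcal I$ satisfies*

$$\|\tilde AA^{-1}-I\|_\infty\ge1.$$

*(iii) If $u$ has no Gaussian component and all its components are static, then $\mathcal I=\{A\}$.*

Part (ii) applies whenever no nontrivial scalar filter of the observed series $Y$ is Gaussian. Part (iii) applies, in particular, to every non-Gaussian $u$ whose only component is $u$ itself. Dependence between the disturbances can therefore help identification.

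The next result places the non-Gaussianity in the shocks.

**Corollary 2.1 (Non-Gaussian shocks).** *Let Assumptions 2.1–2.3 hold with $u_t=v_t+e_t$, where $v$ is stationary and $e$ is i.i.d. and independent of $v$. Suppose that $c'e_t$ is neither Gaussian nor constant for any $c\ne0$. Then $u$ has no Gaussian component. Moreover, $\mathcal I=\{A\}$ if either*

*(a) $v$ is Gaussian, or*

*(b) for some $r\ge2$, $E|u_t|^r<\infty$ while $E|c'e_t|^{2r}=\infty$ for all $c\ne0$.*

For Student shocks with $\nu>2$ degrees of freedom, (b) only asks that $v_t$ have a finite moment of order $\max(2,\nu/2)$. It leaves the form of $m_0$ and $g_0$, and the dimension of $X_t$, unrestricted.

**Remark 2.2 (Non-Gaussianity alone does not give uniqueness).** Let $e_1,e_2$ be independent i.i.d. non-Gaussian sequences with unit variance. Set $A=I$ and

$$u_t=\begin{pmatrix}e_{1t}+e_{2,t-3}+e_{2,t+3}\\ e_{2t}\end{pmatrix},\qquad C(z)=\begin{pmatrix}1+z^2&z-z^3-z^5\\ z&1-z^4\end{pmatrix}.$$

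The assumptions hold, and Cramér's theorem (stated in Appendix A) excludes a Gaussian component. Since $\det C\equiv1$, we have $C\in\mathbb F_+$. Direct multiplication gives

$$(Cu)_t=\begin{pmatrix}L+L^{-1}&L^2+1+L^{-2}\\ 1&L+L^{-1}\end{pmatrix}\begin{pmatrix}e_{1,t-1}\\ e_{2,t+1}\end{pmatrix}.$$

This is a time-symmetric filter of an i.i.d. sequence, so it is reversible. Both $I$ and $C$ lie in $\mathcal I$, and the static condition in Theorem 2.2(iii) cannot be dropped.

## 3. Identification from Second Moments

The alternatives in Theorem 2.2(i) may have infinitely many lags. With a known lag bound $p$, covariances can suffice. Suppose that $n\ge2$ and

$$u_t=\sum_{k=1}^{n+1}b_kx_{kt}+v_t.\tag{3.1}$$

The scalar sources $x_k$ and the vector $v$ are covariance stationary, have summable autocovariances, and are mutually uncorrelated at all leads and lags. The autocovariance matrices of $v$ are symmetric, and any $n$ of the loadings $b_k$ are linearly independent. A leading case has one disturbance specific to each equation and one confounder that enters all equations.

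The autocovariance matrices of $u$ are then symmetric, whether or not the sources are reversible. Let $\gamma$ collect the autocovariances of $x_1,\dots,x_{n+1}$ at lags $0,\dots,n^2p$.

**Theorem 3.1 (Generic identification with bounded lag order).** *Let $AY=u$, where $A\in\mathbb F_+$ has degree at most $p$ and $u$ satisfies (3.1) and the conditions following it. Fix $A$, the loadings and all autocovariances other than $\gamma$. For $\gamma$ outside a Lebesgue-null set, every $\tilde A\in\mathbb F_+$ of degree at most $p$ for which $\tilde AY$ has symmetric autocovariances satisfies $\tilde A(z)=c(z)A(z)$ with $c$ scalar. If $A$ has degree exactly $p$ and its entries have no common zero, then $c\equiv1$.*

The admissible values of $\gamma$ have nonempty interior when the sources have positive spectral densities, so the statement is not vacuous.

## 4. Inference by Minimum Irreversibility

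### 4.1. The estimator

**Assumption 4.1 (Finite parameterization).** $A=A_{\beta_0}$, where $A_\beta(z)=I-\sum_{j=1}^p\Phi_jz^j$ and $\beta$ stacks the $\Phi_j$. The point $\beta_0$ is interior to a compact set $\mathcal B\subset\mathbb R^{n^2p}$ on which $A_\beta\in\mathbb F_+$.

The bound $p$ may exceed the true order. We observe $Y_{1-p},\dots,Y_T$ and form the residuals $u_t(\beta)=A_\beta(L)Y_t$. For $\lambda=(\lambda_0,\dots,\lambda_q)$ with $\lambda_j\in\mathbb R^n$, define

$$\psi_t(\beta,\lambda)=\exp\Big\{i\sum_{j=0}^q\lambda_j'u_{t+j}(\beta)\Big\}-\exp\Big\{i\sum_{j=0}^q\lambda_j'u_{t+q-j}(\beta)\Big\}.$$

Let $\mu$ be the law that selects $q\ge1$ with probability $2^{-q}$ and then draws the $\lambda_j$ independently from $\mathcal N(0,I)$. The estimator is

$$\hat\beta\in\arg\min_{\beta\in\mathcal B}\int|\hat\psi(\beta,\lambda)|^2\,d\mu(\lambda),\qquad \hat\psi(\beta,\lambda)=\frac1T\sum_{t=1}^{T-q}\psi_t(\beta,\lambda).$$

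The integral has the closed form

$$\frac2{T^2}\sum_{q=1}^{T-1}2^{-q}\sum_{s,t=1}^{T-q}\Big[e^{-\frac12\sum_{j=0}^q|u_{t+j}(\beta)-u_{s+j}(\beta)|^2}-e^{-\frac12\sum_{j=0}^q|u_{t+j}(\beta)-u_{s+q-j}(\beta)|^2}\Big].$$

Characteristic functions were used to test reversibility by Chen, Chou and Kuan (2000). Estimation from a continuum of moments follows Carrasco and Florens (2000).

### 4.2. Asymptotic properties

Regard $\mathcal H=L_2(\mu)$ as a real Hilbert space with inner product $\operatorname{Re}\int f\bar g\,d\mu$. Let $\dot\psi:\mathbb R^{n^2p}\to\mathcal H$ be the derivative of $E\psi_t(\beta,\cdot)$ at $\beta_0$, and set

$$J=\dot\psi^*\dot\psi,\qquad w_t=\dot\psi^*\psi_t(\beta_0,\cdot),\qquad \Omega=\sum_h\operatorname{Cov}(w_t,w_{t-h}).$$

The usual rank condition need not be assumed. It follows from Theorem 2.1.

**Lemma 4.1 (Full rank).** *Under Assumptions 2.1–2.3 and 4.1, if $u$ has no Gaussian component, then $J$ is nonsingular.*

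**Theorem 4.1 (Root-$T$ inference without controls).** *Let Assumptions 2.1–2.3 and 4.1 hold. Suppose that $u$ has no Gaussian component and that $\beta_0$ is the only $\beta\in\mathcal B$ with $A_\beta\in\mathcal I$. Both conditions hold under Theorem 2.2(iii), or under Corollary 2.1(a) or (b). Then*

$$\sqrt T(\hat\beta-\beta_0)\Rightarrow\mathcal N(0,V),\qquad V=J^{-1}\Omega J^{-1}.$$

*If $\hat\beta_1,\dots,\hat\beta_K$ are computed on a fixed number $K$ of adjacent blocks of length $\lfloor T/K\rfloor$, the vectors $\sqrt{T/K}(\hat\beta_k-\beta_0)$ converge jointly to independent $\mathcal N(0,V)$ vectors.*

For $K\ge2$ and a smooth scalar function of $\beta$ with positive asymptotic variance, the ordinary $t$-statistic of the $K$ block estimates is therefore asymptotically Student with $K-1$ degrees of freedom, as in Ibragimov and Müller (2010). No long-run variance estimate is needed.

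## 5. Application to Dynamic Policy Effects

In (1.1)–(1.2), the rows of $\Phi_j$ are $\pi_j'$ and $(\alpha_j+\theta_0\pi_j)'$. The disturbance has the form in Corollary 2.1, with

$$v_t=\begin{pmatrix}m_0(X_t)\\ \theta_0m_0(X_t)+g_0(X_t)\end{pmatrix},\qquad e_t=\begin{pmatrix}\xi_t\\ \theta_0\xi_t+\epsilon_t\end{pmatrix}.$$

Reversibility alone cannot determine $\theta_0$, because multiplication by a constant matrix preserves it. Once $A$ is identified, either of two conventional restrictions suffices. The first fixes $\theta_0$, as when policy acts only with a delay. The second excludes from (1.1) one specified lagged variable that has a nonzero coefficient in (1.2). Then $\theta_0$ is the ratio of that variable's two reduced-form coefficients, even though the variable is correlated with both disturbances and is not a valid instrument.

In either case, the response $\theta_h$ of $y_{t+h}$ to a unit change in $\xi_t$ is identified by

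$$\sum_{h\ge0}\theta_hz^h=(0,1)\,A(z)^{-1}\,(1,\theta_0)'.$$

Each $\theta_h$ is smooth in $\beta$ near $\beta_0$, so Theorem 4.1 provides inference at any fixed horizon.

For the response to an imposed policy path, write $(-\theta_0,1)A(z)=(a_d(z),a_y(z))$. That response is given by the power series $-a_d(z)/a_y(z)$. A scalar factor $c(z)$ cancels from this ratio. Hence, when $\theta_0$ is known, the conclusion of Theorem 3.1 also identifies it.

## 6. Conclusions

In a stable linear system with weakly dependent disturbances, reversibility of the omitted forces can separate their persistence from the propagation among observed variables. The only obstacles are independent Gaussian components and relative delays between independent components. When neither arises and the lag order is bounded, the lag coefficients can be estimated at the root-$T$ rate without observing or modeling the confounders.

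The approach exchanges one substantive assumption for another. It requires linear propagation and excludes confounding that has its own arrow of time. The limit theory is pointwise, and identification can be weak near Gaussianity. We have not studied finite-sample performance.

## Appendix A: Proofs of Results

For $\lambda\in\ell_1(\mathbb Z;\mathbb R^n)$, write $\langle\lambda,u\rangle=\sum_t\lambda_t'u_t$ and $(F^\dagger\lambda)_t=\sum_jF_j'\lambda_{t+j}$, so that $\langle\lambda,Fu\rangle=\langle F^\dagger\lambda,u\rangle$. We use the following standard results.

- **Analytic eigenvalues** (Kato, 1976, Section II.1). For a matrix function holomorphic on a domain, the number of distinct eigenvalues is constant outside a set with no accumulation point in the domain. On simply connected subdomains avoiding that set, the eigenvalues and eigenprojections are holomorphic.
- **Van der Corput's inequality** (Stein, 1993, Section VIII.1). If $\phi$ is real and smooth with $|\phi''|\ge\varrho>0$ on a compact interval, then $|\int e^{i\phi}f|\le c\varrho^{-1/2}(\sup|f|+\int|f'|)$ on that interval, for smooth $f$ and an absolute constant $c$.
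- **Cramér's theorem** (Cramér, 1936). If a sum of two independent variables is Gaussian, each is Gaussian or constant.
- **Semialgebraic dimension** (Bochnak, Coste and Roy, 1998). A semialgebraic set whose fibers over $\mathbb R^k$ have dimension at most $l$ has dimension at most $k+l$. Its projections are semialgebraic and have no larger dimension.

We also need a limit theorem for weighted sums. The inequality in its first step is standard (see El Machkouri, Volný and Wu, 2013).

**Lemma A.1 (Diffuse weights and separating windows).** *Let a centered process $u$ satisfy Assumption 2.3(i). Its autocovariances are summable, and $\|\langle c,u\rangle\|_{L_2}\le\Delta\|c\|_{\ell_2}$ for $c\in\ell_1$. Let $c^N\in\ell_1$ satisfy $\sup_N\|c^N\|_{\ell_2}<\infty$ and $\max_t|c_t^N|\to0$. Let $a^s\in\ell_1$ for $s$ in a finite set of integers. Then*

$$E\exp\Big\{i\langle c^N,u\rangle+i\sum_s\langle a^s,L^{Ns}u\rangle\Big\}-e^{-\frac12\operatorname{Var}\langle c^N,u\rangle}\prod_sEe^{i\langle a^s,u\rangle}\to0.\tag{A.1}$$

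### Proof of Lemma A.1

**Step 1 (Approximation by finite dependence).** Let $Q_k=E[\,\cdot\mid\zeta_j,j\le k]-E[\,\cdot\mid\zeta_j,j<k]$. Then $u_t=\sum_jQ_{t+j}u_t$ and $\|Q_{t+j}u_t\|_{L_2}\le\delta_j$. Orthogonality of the $Q_k$ gives $|\operatorname{Cov}(u_0,u_h)|\le\sum_j\delta_j\delta_{j-h}$, which is summable in $h$. For fixed $j$, the terms $c_t'Q_{t+j}u_t$ are orthogonal across $t$. Summing their norms over $j$ gives the stated inequality.

Let $u_t^{[m]}=E[u_t\mid\zeta_{t-m},\dots,\zeta_{t+m}]$. By Jensen's inequality, its dependence coefficients are at most $\delta_j$. The same argument gives

$$\|\langle c,u-u^{[m]}\rangle\|_{L_2}\le\varepsilon_m\|c\|_{\ell_2},\qquad \varepsilon_m=\sum_j\min\{2\delta_j,\|u_0-u_0^{[m]}\|_{L_2}\}\to0.$$

**Step 2 (Separation).** Changing the linear forms in (A.1) by $\eta$ in $L_2$ changes its left side by $O(\eta)$, uniformly in $N$. Make four changes.

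1. Replace $u$ by $u^{[m]}$, at cost $O(\varepsilon_m)$.
2. Truncate each $a^s$ to a finite support, at arbitrarily small cost.
3. Set $c^N_t=0$ within distance $2m$ of the dates entering the forms $\langle a^s,L^{Ns}u^{[m]}\rangle$. There are boundedly many such dates, so the cost is $o(1)$.
4. Cut $\mathbb Z$ into consecutive intervals of length $2m$, and color them periodically with $\ell\ge2$ colors. Set $c^N_t=0$ on the color carrying the least squared weight, at cost $O(\ell^{-1/2})$.

Values of $u^{[m]}$ more than $2m$ dates apart use disjoint innovations. Hence, for large $N$, the modified linear forms are mutually independent.

**Step 3 (Normal limit).** The modified $\langle c^N,u^{[m]}\rangle$ is a sum over independent blocks of length $2m(\ell-1)$. The sum on block $b$ is bounded by $\omega_bW_b$, where $\omega_b$ is the $\ell_2$ norm of its weights and the $W_b$ are identically distributed and square integrable. Since $\sum_b\omega_b^2$ is bounded and $\max_b\omega_b\to0$, Lindeberg's condition holds. This proves (A.1) for the modified forms. Now let the approximation costs tend to zero. $\square$

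### Proof of Lemma 2.1

**Step 1 (Equivalence and injectivity).** By (2.1), $R(Cu)\overset d=C^\sharp u$. Thus $Cu$ is reversible exactly when $Cu\overset d=C^\sharp u$, that is, when $M_Cu\overset d=u$. If $M_{C_1}=M_{C_2}$, then $F=C_2C_1^{-1}\in\mathbb F_+$ satisfies $F=F^\sharp$. Comparing coefficients gives $F=I$.

**Step 2 (Factorization near the identity).** We use the classical Wiener–Hopf construction. Choose $r>1$ such that $H$ is finite in the algebra norm $\|F\|_r=\sum_jr^{|j|}|F_j|$. Let $M=e^{\tau H}\in\mathbb M$, with $\tau$ so small that $\|M-I\|_r\le1/4$. Let $[\,\cdot\,]_+$ retain the nonnegative powers of $z$.

By contraction, $W=I-[(M-I)W]_+$ has a causal solution with $\|W\|_r\le4/3$. Then

$$MW=I+(M-I)W-[(M-I)W]_+$$

contains only nonpositive powers. Both $W$ and $MW$ are within $\frac43\|M-I\|_r\le1/3$ of $I$, so Neumann series give them inverses of the same one-sided type. Consequently $M=BC$, where $C=W_0W^{-1}\in\mathbb F_+$ and both $B=MWW_0^{-1}$ and $B^{-1}$ contain only nonpositive powers. Also $C\to I$ as $\tau\to0$.

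**Step 3 (Symmetry of the factors).** From $MM^\sharp=I$ we obtain $CB^\sharp=B^{-1}(C^\sharp)^{-1}$. The left side has only nonnegative powers and the right side only nonpositive ones, so both are constant. Since $B(1)C(1)=I$, the constant is $I$. Thus $B=(C^\sharp)^{-1}$. $\square$

### Proof of Lemma 2.2

**Step 1 (Unitarity).** On $\mathbb T$, the matrix $S^{-1/2}MS^{1/2}$ is unitary. Hence $M(z)$ is diagonalizable with eigenvalues of modulus one. Any power of $M(z)$, multiplied by any sum of its distinct eigenprojections, has norm at most $\kappa=\sup_{\mathbb T}|S^{1/2}||S^{-1/2}|<\infty$.

**Step 2 (The delay projections).** Let $\mathcal D$ be the set of integers $s$ with $\det(M(z)-z^sI)\equiv0$. It has at most $n$ elements. For $s\in\mathcal D$, repeated polynomial division gives

$$\det(xI-M(z))=(x-z^s)^{r_s}\chi_s(z,x),\qquad \chi_s(z,z^s)\not\equiv0.$$

Outside a finite subset of $\mathbb T$, the eigenprojection for $z^s$ is

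$$P_s(z)=\chi_s(z,M(z))/\chi_s(z,z^s).$$

This function is meromorphic near $\mathbb T$ and bounded by $\kappa$ on $\mathbb T$, so it has no pole there. It satisfies $P_s(\bar z)=\overline{P_s(z)}$, so $P_s\in\mathbb F$.

Since $M(1/z)=M(z)^{-1}$, the eigenprojection of $M(1/z)$ for $z^{-s}$ is that of $M(z)$ for $z^s$. Thus $P_s^\sharp=P_s$. Set $P_G=I-\sum_sP_s$. The required algebraic identities hold outside a finite set, and by continuity on all of $\mathbb T$.

**Step 3 (All other phases are curved).** Remove from $\mathbb T$ the point $1$ and the finitely many exceptional points of the eigenvalues. On each remaining arc,

$$M(e^{i\omega})=\sum_ae^{i\phi_a(\omega)}\Pi_a(\omega),$$

with distinct eigenvalues, real analytic phases $\phi_a$ and analytic eigenprojections $\Pi_a$.

Suppose that $\phi_a(\omega)=s\omega+c$ on an arc. Then $\det(M(e^{i\omega})-e^{i(s\omega+c)}I)$ is analytic on $\mathbb R$ and vanishes on an interval, so it vanishes everywhere. At $\omega=0$ and $\omega=2\pi$ we have $M=I$. This forces $e^{ic}=1$ and $s\in\mathbb Z$, so the branch is $z^s$ with $s\in\mathcal D$.

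Conversely, each $z^s$ with $s\in\mathcal D$ coincides with one branch on each arc. Therefore $M^NP_G$ is the sum of $e^{iN\phi_a}\Pi_a$ over the branches with $\phi_a''\not\equiv0$.

**Step 4 (Dispersion).** Fix $\varepsilon>0$. The zeros of these $\phi_a''$ are isolated within each arc. After discarding a set of length $\varepsilon$, we are left with finitely many compact arcs on which each such $|\phi_a''|$ is bounded below. The phase $N\phi_a(\omega)-j\omega$ has second derivative $N\phi_a''$, whatever $j$ is. Van der Corput's inequality gives

$$\max_j|(M^NP_G)_j|\le\kappa\varepsilon+c_\varepsilon N^{-1/2}.$$

This proves the second part of (2.2). The first follows from Step 1 and Parseval's identity. $\square$

### Proof of Theorem 2.1

**Step 1 (Iteration).** Suppose $Mu\overset d=u$. Then $MSM^*=S$, so Lemma 2.2 supplies a resolution satisfying (c). Also $M^Nu\overset d=u$ for every $N$. For $\lambda\in\ell_1$,

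$$\langle\lambda,M^Nu\rangle=\langle c^N,u\rangle+\sum_{s\in\mathcal D}\langle P_s^\dagger\lambda,L^{Ns}u\rangle,\qquad c^N=(M^NP_G)^\dagger\lambda.$$

By (2.2) and Young's convolution inequality, $c^N$ satisfies the conditions of Lemma A.1. Moreover,

$$M^NP_Gu=P_GM^Nu\overset d=P_Gu,\tag{A.2}$$

so $\operatorname{Var}\langle c^N,u\rangle=\operatorname{Var}\langle\lambda,P_Gu\rangle$. Letting $N\to\infty$ gives

$$Ee^{i\langle\lambda,u\rangle}=e^{-\frac12\operatorname{Var}\langle\lambda,P_Gu\rangle}\prod_{s\in\mathcal D}Ee^{i\langle\lambda,P_su\rangle}.\tag{A.3}$$

**Step 2 (Independence and Gaussianity).** Insert $\lambda=P_G^\dagger\lambda^G+\sum_sP_s^\dagger\lambda^s$, with arbitrary finitely supported $\lambda^G$ and $\lambda^s$. The left side of (A.3) becomes the joint characteristic function of $P_Gu$ and the $P_su$. On the right, $\langle\lambda,P_su\rangle=\langle\lambda^s,P_su\rangle$, and likewise for $P_G$. This proves (a) and the Gaussianity of $P_Gu$. The rest of (b) is (A.2) with $N=1$.

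**Step 3 (Converse).** Under (a)–(c), $Mu=MP_Gu+\sum_sL^sP_su$. The summands are independent. Each has the same law as the corresponding summand of $u$, by (b) and stationarity. $\square$

### Proof of Theorem 2.2

The description of $\mathcal I$ follows from Lemma 2.1(i) and Theorem 2.1.

**Step 1 (A Gaussian component).** Let $Pu$ be a Gaussian component and put $H=(z-z^{-1})P$. Then

$$e^{\tau H}=I-P+e^{\tau(z-1/z)}P.$$

The scalar factor has modulus one on $\mathbb T$, so it preserves the law of $Pu$. By independence, $e^{\tau H}u\overset d=u$. These filters are distinct for distinct $\tau$, and Lemma 2.1 gives (i).

**Step 2 (Separation).** Suppose that there is no Gaussian component and that $CA\in\mathcal I$. Then $P_G=0$ and $M_C=\sum_sz^sP_s$. If $C\ne I$, injectivity implies that $P_s\ne0$ for some $s\ne0$. The rank of $P_s$ is constant on $\mathbb T$, because it equals the trace.

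At a point $z\in\mathbb T$ with $z^s=-1$, there is therefore a unit vector $x$ with $M_C(z)x=-x$. Equivalently, $\{C(z)+C(1/z)\}x=0$. Hence

$$2\le|C(z)-I|+|C(1/z)-I|\le2\|C-I\|_\infty,$$

which proves (ii).

**Step 3 (Static components).** Each nonzero $P_s$ defines a component, so under (iii) all the $P_s$ are constant. We have $C(z)P_s=z^sC(1/z)P_s$. If $s<0$, the left side has only nonnegative powers and the right side only negative ones. Both vanish, and so $P_s=0$.

Next, $\det C$ has no zero in the closed unit disk, so $\det M_C=\det C(z)/\det C(1/z)$ has winding number zero. That winding number also equals $\sum_ss\operatorname{rank}P_s$. Thus $P_s=0$ for $s>0$ as well. It follows that $M_C=I$ and $C=I$. $\square$

### Proof of Corollary 2.1

By independence, $e_t$ and $v_t$ have every finite moment that $u_t$ has. We center both.

**Step 1 (No Gaussian component).** Let $Pu$ be a component, and let $a'$ be a nonzero row of a coefficient $P_j$. One coordinate of $(Pu)_j$ equals $a'e_0$ plus a variable independent of $e_0$. By Cramér's theorem, it is not Gaussian.

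**Step 2 (A criterion for being static).** Let $\mathcal U$ and $\mathcal V$ be the real spans of all rows of all coefficients of $P$ and of $I-P$, respectively. For each $z\in\mathbb T$, the row spaces of $P(z)$ and $I-P(z)$ are complementary. They lie in the complexifications of $\mathcal U$ and $\mathcal V$. If $\mathcal U\cap\mathcal V=\{0\}$, they must equal those complexifications, and $P$ is constant. By Theorem 2.2(iii), it suffices to prove that this intersection is trivial.

Take a row $a'$ of $P_j$ and a row $b'$ of $(I-P)_l$. The corresponding coordinates of $(Pu)_j$ and $((I-P)u)_l$ are independent variables $\langle\mathbf a,u\rangle$ and $\langle\mathbf b,u\rangle$, where

$$\mathbf a_0=a,\qquad \mathbf b_0=b,\qquad P^\dagger\mathbf a=\mathbf a,\qquad P^\dagger\mathbf b=0.$$

**Step 3 (Gaussian confounding).** Let $f(x)=\log Ee^{ix'e_0}$, which is twice continuously differentiable near zero. For small $\lambda\in\ell_1$, the log characteristic function of $u$ is

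$$\Psi(\lambda)=\sum_tf(\lambda_t)-\tfrac12\operatorname{Var}\langle\lambda,v\rangle.$$

Independence gives $\Psi(\lambda)=\Psi(P^\dagger\lambda)+\Psi((I-P)^\dagger\lambda)$. The mixed derivative of $\Psi$ in the directions $\mathbf a$ and $\mathbf b$ therefore vanishes:

$$\sum_t\mathbf a_t'\nabla^2f(\lambda_t)\mathbf b_t=\operatorname{Cov}(\langle\mathbf a,v\rangle,\langle\mathbf b,v\rangle).$$

Comparing $\lambda=0$ with a $\lambda$ supported at date zero gives $a'\{\nabla^2f(x)-\nabla^2f(0)\}b=0$ for small $x$. By bilinearity, this extends to all $a\in\mathcal U$ and $b\in\mathcal V$.

If $c\in\mathcal U\cap\mathcal V$, then $f(\tau c)$ is quadratic in $\tau$ near zero. Hence $c'e_0$ is Gaussian or constant, so $c=0$. This proves (a).

**Step 4 (Heavy tails).** Under (b), the independent variables $\langle\mathbf a,u\rangle$ and $\langle\mathbf b,u\rangle$ lie in $L_r$, so their product does too. Condition on $v$ and on $(e_t)_{t\ne0}$. By Fubini's theorem, $(a'e_0+k_1)(b'e_0+k_2)\in L_r$ for some constants $k_1,k_2$.

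Since $e_0\in L_r$, it follows that $(a'e_0)(b'e_0)\in L_r$. Bilinearity extends this to all $a\in\mathcal U$ and $b\in\mathcal V$. For $c\in\mathcal U\cap\mathcal V$ we obtain $E|c'e_0|^{2r}<\infty$, so $c=0$. $\square$

### Proof of Theorem 3.1

**Step 1 (A linear restriction on the spectrum).** Put $C=\tilde AA^{-1}$ and $M=M_C$. Because $S$ is real and symmetric, $Cu$ has symmetric autocovariances exactly when $CS(C^\sharp)'=C^\sharp SC'$. This holds exactly when $MS$ is symmetric.

If $M$ is scalar, then $WCW^{-1}$ yields the same $M$ for every constant invertible real $W$. The injectivity in Lemma 2.1 is purely algebraic, so $C$ commutes with every such $W$ and is scalar.

**Step 2 (Codimension for one rival).** Fix $\tilde A$ with $C$, and hence $M$, nonscalar. Then $Mb_kb_k'$ is not identically symmetric for some $k$. Otherwise $M(z)$ would have $n+1$ eigenvectors in general position at every $z$, and would be scalar.

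The values of $\gamma$ that make $MS$ symmetric form an affine set, possibly empty. A nonzero change in the $n^2p+1$ coordinates belonging to source $k$ adds $\rho(z)b_kb_k'$ to $S$, where $\rho$ is a nonzero trigonometric polynomial. By analyticity, $\rho Mb_kb_k'$ is not identically symmetric. The affine set therefore has codimension at least $n^2p+1$.

**Step 3 (All rivals).** Consider the pairs $(\tilde A,\gamma)$ with $\tilde A$ stable, $C$ nonscalar and $MS$ symmetric. The first two conditions are semialgebraic. The third is a countable system of polynomial equations in $(\tilde A,\gamma)$, one set for each autocovariance, and Hilbert's basis theorem reduces it to finitely many. Since $\tilde A$ has $n^2p$ coordinates, Step 2 shows that this set of pairs has dimension below that of $\gamma$. Its projection on $\gamma$ is null.

**Step 4 (The scalar factor).** If $\tilde A=cA$, then $c$ is rational with $c(0)=1$. A pole of $c$ would be a common zero of the entries of $A$. If there is none, $c$ is a polynomial, and $\deg A=p$ forces $c\equiv1$. $\square$

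### Proof of Lemma 4.1

**Step 1 (An infinitesimal invariance).** Suppose $\dot\psi\,b=0$. Then $u(\beta_0+\tau b)=u+\tau Du$, where $D=(A_{\beta_0+b}-A)A^{-1}$ has only positive powers of $z$. Put $H=D-D^\sharp$. Differentiating $E\psi_t$ and using (2.1), stationarity and reversibility gives

$$E\big[\langle\lambda,Hu\rangle e^{i\langle\lambda,u\rangle}\big]=0\tag{A.4}$$

for $\mu$-almost every $\lambda$. The left side is continuous on $\ell_1$ and invariant under shifts of $\lambda$. Hence (A.4) holds for all $\lambda\in\ell_1$.

**Step 2 (Integration).** Let $\lambda^\tau=(e^{\tau H})^\dagger\lambda$. By (A.4),

$$\frac d{d\tau}Ee^{i\langle\lambda,e^{\tau H}u\rangle}=iE\big[\langle\lambda^\tau,Hu\rangle e^{i\langle\lambda^\tau,u\rangle}\big]=0.$$

Thus $e^{\tau H}\in\mathbb M$ preserves the law of $u$ for every $\tau$. By Theorem 2.1 it has the form $\sum_sz^sP_s$. For small $\tau$ it has no eigenvalue $-1$ anywhere on $\mathbb T$, so only $s=0$ occurs and $e^{\tau H}=I$. Hence $H=0$, which gives $D=0$ and $b=0$. $\square$

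### Proof of Theorem 4.1

**Step 1 (Uniform convergence and consistency).** Let $\bar\psi=T^{-1}\sum_{t=1}^T\psi_t$. We have $|\psi_t|\le2$ and, uniformly in $\beta$,

$$|\partial_\beta\psi_t(\beta,\lambda)|\le\Lambda_t(\lambda):=\sum_{j=0}^q(|\lambda_j|+|\lambda_{q-j}|)\sum_{l=1}^p|Y_{t+j-l}|.$$

Moreover, $\int q^2E\Lambda_t^2\,d\mu<\infty$. By dominated convergence, $\beta\mapsto\psi_t(\beta,\cdot)$ is almost surely continuously differentiable into $\mathcal H$.

The sums $\hat\psi$ and $\bar\psi$ differ in at most $q$ terms. They and their derivatives therefore differ by $O_p(T^{-1})$ in $\mathcal H$, uniformly in $\beta$. The ergodic theorem for integrable elements of a separable Banach space, applied to continuous functions on $\mathcal B$, gives uniform convergence of $\bar\psi$ and $\partial_\beta\bar\psi$ to their expectations.

Characteristic functions are continuous, so $E\psi_t(\beta,\cdot)=0$ in $\mathcal H$ exactly when $A_\beta\in\mathcal I$. The limiting criterion is continuous and vanishes only at $\beta_0$. Hence $\hat\beta\to_p\beta_0$.

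**Step 2 (The score).** For fixed $\lambda$, the process $\psi_t(\beta_0,\lambda)$ is centered. Its dependence coefficients sum to at most $2\Delta\|\lambda\|_{\ell_1}$. Apply Lemma A.1 to its real and imaginary parts and integrate over $\mu$. This gives $\|\bar\psi(\beta_0,\cdot)\|_{\mathcal H}=O_p(T^{-1/2})$.

By Minkowski's inequality, the dependence coefficients of $w_t$ sum to at most $2\Delta\int|\dot\psi(\lambda)|\,\|\lambda\|_{\ell_1}d\mu$, which is finite by the Cauchy–Schwarz inequality. Lemma A.1 and the Cramér–Wold device give

$$T^{-1/2}\sum_{t=1}^Tw_t\Rightarrow\mathcal N(0,\Omega).$$

**Step 3 (Linearization).** With probability tending to one, $\hat\beta$ is interior and $\{\partial_\beta\hat\psi(\hat\beta)\}^*\hat\psi(\hat\beta)=0$. The integral form of the mean-value theorem and Step 1 give

$$\hat\psi(\hat\beta)=\hat\psi(\beta_0)+\{\dot\psi+o_p(1)\}(\hat\beta-\beta_0).$$

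By Lemma 4.1 and Step 2,

$$\sqrt T(\hat\beta-\beta_0)=-J^{-1}T^{-1/2}\sum_{t=1}^Tw_t+o_p(1)\Rightarrow\mathcal N(0,V).$$

**Step 4 (Blocks).** By stationarity, the same expansion holds on each block. Lemma A.1, with weights that are constant on blocks, gives joint normality. The autocovariances of $w_t$ are summable, so the covariances between distinct normalized block sums tend to zero. $\square$

## References

Bhandari, A. (2026). Measuring the arrow of time: identification, estimation, and inference for directional structure in multivariate time series. arXiv:2608.13431.

Bochnak, J., M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Carrasco, M. and J.-P. Florens (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* 16.

Chan, K.-S., L.-H. Ho and H. Tong (2006). A note on time-reversibility of multivariate linear processes. *Biometrika* 93.

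Chen, Y.-T., R. Y. Chou and C.-M. Kuan (2000). Testing time reversibility without moment restrictions. *Journal of Econometrics* 95.

Cheng, Q. (1999). On time-reversibility of linear processes. *Biometrika* 86.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Ciganovic, M., F. D'Amario and M. Tancioni (2026). Double machine learning for time series. arXiv:2603.10999.

Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift* 41.

Dudnikova, T. V., A. I. Komech and H. Spohn (2003). On the convergence to statistical equilibrium for harmonic crystals. *Journal of Mathematical Physics* 44.

El Machkouri, M., D. Volný and W. B. Wu (2013). A central limit theorem for stationary random fields. *Stochastic Processes and their Applications* 123.

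Flanders, W. D., et al. (2011). A method for detection of residual confounding in time-series and other observational studies. *Epidemiology* 22.

Geiger, P., K. Zhang, B. Schölkopf, M. Gong and D. Janzing (2015). Causal inference by identification of vector autoregressive processes with hidden components. *International Conference on Machine Learning*.

Gouriéroux, C., A. Monfort and J.-P. Renne (2020). Identification and estimation in non-fundamental structural VARMA models. *Review of Economic Studies* 87.

Hallin, M., C. Lefèvre and M. L. Puri (1988). On time-reversibility and the uniqueness of moving average representations for non-Gaussian stationary time series. *Biometrika* 75.

Hatanaka, M. (1975). On the global identification of the dynamic simultaneous equations model with stationary disturbances. *International Economic Review* 16.

Haufe, S., V. V. Nikulin, K.-R. Müller and G. Nolte (2013). A critical assessment of connectivity measures for EEG data: a simulation study. *NeuroImage* 64.

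Ibragimov, R. and U. K. Müller (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business and Economic Statistics* 28.

Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd ed. Springer.

Lanne, M., M. Meitz and P. Saikkonen (2017). Identification and estimation of non-Gaussian structural vector autoregressions. *Journal of Econometrics* 196.

Nolte, G., et al. (2004). Identifying true brain interaction from EEG data using the imaginary part of coherency. *Clinical Neurophysiology* 115.

Sims, C. A. (1980). Macroeconomics and reality. *Econometrica* 48.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

Weiss, G. (1975). Time-reversibility of linear stochastic processes. *Journal of Applied Probability* 12.

Winkler, I., D. Panknin, D. Bartz, K.-R. Müller and S. Haufe (2016). Validity of time reversal for testing Granger causality. *IEEE Transactions on Signal Processing* 64.

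Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences* 102.
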